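# Rank-Weighted Generalized Matrix Decomposition Regression: Minimax Estimation and Inference for Matrix Normal Data with Unknown Row Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression framework of Wang et al. (2023) for two-way structured data relies on an auxiliary matrix that describes the dependence among the samples. We ask what can be achieved when this matrix may be arbitrarily wrong. We assume an $n\times p$ matrix normal design with known column covariance, and Gaussian noise that shares its unknown row covariance. The least favorable Fisher information is then, to within one observation, that of $n_*$ independent samples, where $n_*\sim n-n^2/p+n^3/(3p^2)$ for $n\le p$ and $n_*=(p-2)/3$ for all $n\ge p$. The optimal procedures weight each component of the generalized matrix decomposition (GMD) by its rank instead of its GMD value. For dense coefficients with a known, fixed bound $\rho$ on the signal-to-noise ratio, we find the exact limiting minimax risk; for $n\ge p$ and unit noise level it is $\sqrt\rho\arctan\sqrt\rho$. For coefficients sufficiently sparse in the eigenbasis of the column structure, we give a test for a single coefficient with asymptotically maximin local power. We also obtain conservative finite-sample $p$-values that need no sparsity and allow data-driven weights.

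## 1. Introduction

We study the linear model $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$ when both the $n$ samples and the $p$ variables are dependent. Wang et al. (2023), motivated by microbiome studies, describe these dependencies by a row structure $\mathbf H$ and a column structure $\mathbf Q$. They introduce a class of estimators obtained by weighting the components of the generalized matrix decomposition (GMD; Allen, Grosenick and Taylor, 2014). It contains their GMD regression (GMDR) and kernel penalized regression (KPR). Their inference procedure, GMDI, requires in its Assumption (A1) that $\mathbf H$ whiten the noise up to a vanishing spectral norm error.

Their Simulation 2, Setting III, shows how much depends on this assumption. There, $\mathbf X$ is matrix normal with column covariance $\mathbf Q^{-1}$, and $\mathbf X$ and $\boldsymbol\epsilon$ have the same row covariance $\mathbf R$. Three of six choices of $\mathbf H$ produce badly inflated type-I error rates. The remedies they propose are to screen $\mathbf H$ or to shrink it toward the identity.

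This leaves open how much a correct row structure is worth. If $\mathbf H$ may have nothing to do with $\mathbf R$, what is the best accuracy that any method can guarantee, and does some weighting of the GMD components attain it? We answer both questions in the model of that simulation.

### 1.1. Our Contributions

Let $K=\min(n,p)$ and define

$$
c_k=\frac{(p-k)(p-k-1)}{p-1}\,\mathbb 1(k\le K),\qquad
n_*=\frac1p\sum_{k=1}^pc_k=\frac{p(p-1)(p-2)-(p-K)(p-K-1)(p-K-2)}{3p(p-1)}. \tag{1}
$$

In the model above, with $\mathbf Q$ known and $\mathbf R$ unrestricted, we show that $n_*$ is the effective sample size. We also show that the $k$-th GMD component should be treated as having precision $c_k$, whatever its GMD value. For $n=200$ and $p=300$, as in the simulation, $n_*\approx95.7$.

Two finite-sample results underlie this. The first is a pathwise bound on the noise in the leading GMD components, valid for every $\mathbf H$ and $\mathbf R$. The second is an explicit prior on $\mathbf R$ that leaves less information than $n_*+1$ independent samples. Together they give the limiting minimax estimation risk over an ellipsoid and, under sparsity, the maximin local power for one coefficient. For $n\le p+1$, both conclusions persist if the condition number of $\mathbf R$ is bounded by any sequence tending to infinity.

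Several earlier results are related. Efron (2009) computed an effective sample size for the ordinary sample covariance under row correlation. Hoff (2016) showed, with rows and columns exchanged, that statistics invariant under all invertible row transformations are constant when there are at least as many rows as columns. Our procedures do not have that invariance. Zhou (2014) estimates both covariance factors under sparsity. The closest lower bound is that of Franks et al. (2021) for covariance estimation. They use a nearly singular second factor to cap the information in one matrix at the order of $\min(n,p)$ samples, whereas we determine the information to within one sample.

For regression, Li and Sur (2023) debias estimators under right-rotationally invariant designs with independent errors. Atanasov, Zavatone-Veth and Pehlevan (2024) compute the limiting risk of ridge regression in our model for given covariances. Lahiry and Tieplova (2026) debias ridge regression with temporally dependent covariates. Dicker (2016) finds the dense minimax risk for independent samples. To our knowledge, the minimax constants under an unrestricted row covariance were not known.

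### 1.2. Organization and Notation

Section 2 treats estimation, Section 3 inference, and Section 4 optimality. Section 5 discusses limitations. All proofs are in the Supplement that follows it.

Throughout, $p\ge3$, and $\mathbf H$ and $\mathbf Q=(q_{jk})$ are deterministic and positive definite. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, and $\mathbf e_j$ for the $j$-th coordinate vector. Limits are taken as $K\to\infty$ along arbitrary sequences of parameters. With $\Phi$ the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\mathcal P_\alpha(h)=\Phi(h-z_\alpha)+\Phi(-h-z_\alpha)$.

## 2. The Rank-Weighted GMD Regression

We use the following assumptions.

- **(M1)** $\mathbf X=\mathbf R^{1/2}\mathbf Z\mathbf Q^{-1/2}$, where $\mathbf Z$ has i.i.d. $N(0,1)$ entries, $\mathbf Q$ is known, and $\mathbf R$ is an unknown positive definite matrix. The noise $\boldsymbol\epsilon$ is independent of $\mathbf X$.
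- **(M2)** $\boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf R)$ with $\sigma>0$.

No relation between $\mathbf H$ and $\mathbf R$ is assumed, and $\mathbf H=\mathbf I_n$ is allowed.

The GMD is $\mathbf X=\mathbf U\mathbf S\mathbf V^\top$, where $\mathbf U^\top\mathbf H\mathbf U=\mathbf V^\top\mathbf Q\mathbf V=\mathbf I_K$ and $\mathbf S$ is diagonal with decreasing positive entries. The class $\mathcal B_{\rm GMD}$ of Wang et al. consists of the estimators

$$
\boldsymbol\beta^w=\mathbf Q\mathbf V\mathbf W\widehat{\boldsymbol\gamma},\qquad \widehat{\boldsymbol\gamma}=\mathbf S^{-1}\mathbf U^\top\mathbf H\mathbf y,\qquad \mathbf W=\operatorname{diag}(w_1,\dots,w_K),\quad w_k\ge0 .
$$

Let $\mathbf Q=\mathbf D\boldsymbol\Delta\mathbf D^\top$ be an eigendecomposition, and put

$$
\widetilde{\mathbf X}=\mathbf X\mathbf D\boldsymbol\Delta^{1/2},\qquad
\boldsymbol\theta=\boldsymbol\Delta^{-1/2}\mathbf D^\top\boldsymbol\beta,\qquad
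\mathbf O=\boldsymbol\Delta^{1/2}\mathbf D^\top\mathbf V,\qquad
\mathbf a=q_{jj}^{-1/2}\boldsymbol\Delta^{1/2}\mathbf D^\top\mathbf e_j .
$$

Then $\|\boldsymbol\theta\|=\|\boldsymbol\beta\|_{\mathbf Q^{-1}}$, $\|\mathbf a\|=1$, $\beta_j=q_{jj}^{1/2}\mathbf a^\top\boldsymbol\theta$, and

$$
\boldsymbol\theta^w=\mathbf O\mathbf W\widehat{\boldsymbol\gamma},\qquad \widehat{\boldsymbol\gamma}=\mathbf O^\top\boldsymbol\theta^*+\boldsymbol\xi,\qquad \boldsymbol\xi=\mathbf S^{-1}\mathbf U^\top\mathbf H\boldsymbol\epsilon. \tag{2}
$$

Under (M1), the columns of $\widetilde{\mathbf X}$ are i.i.d. $N_n(\mathbf 0,\mathbf R)$, and $(\mathbf H^{1/2}\mathbf U)\mathbf S\mathbf O^\top$ is a singular value decomposition of $\mathbf H^{1/2}\widetilde{\mathbf X}$. Fix the signs in $\mathbf U$ as a function of $\widetilde{\mathbf X}\widetilde{\mathbf X}^\top=\mathbf X\mathbf Q\mathbf X^\top$. By rotational invariance, $\mathbf O$ is then a uniformly distributed orthonormal $K$-frame, independent of $(\mathbf U,\mathbf S,\boldsymbol\epsilon)$.

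Thus $\mathbf H$ and $\mathbf R$ affect (2) only through $\boldsymbol\xi$. Our first result bounds this effect.

**Theorem 2.1.** *Assume (M1) and (M2). There is a vector $\mathbf g\sim N_{p+1}(\mathbf 0,\mathbf I)$, possibly on an enlarged probability space, such that almost surely*

$$
\sum_{i\le k}\xi_i^2\le\sigma^2F_k\quad\text{for all }k\le K,\qquad F_k=\frac{g_1^2+\dots+g_k^2}{g_{k+1}^2+\dots+g_{p+1}^2}. \tag{3}
$$

*Consequently, for fixed weights $w_1\ge\dots\ge w_K\ge0$ that vanish wherever $c_k=0$,*

$$
\mathbb E\|\mathbf W\boldsymbol\xi\|^2\le\sigma^2\sum_{k:\,c_k>0}w_k^2/c_k. \tag{4}
$$

*Remark.* For $k\le\min(K,p-2)$, (3) gives $\mathbb E\sum_{i\le k}\xi_i^2\le\sigma^2k/(p-k-1)$. This is sharp, by Fatou's lemma as $\mathbf H^{1/2}\mathbf R\mathbf H^{1/2}$ tends to a projection of rank $k$. After transposition, the left side is the out-of-sample variance of $k$-component principal component regression from $p$ Gaussian observations. Spectrum-dependent bounds on this variance, up to constants, appear in Hucker and Wahl (2022) and Kim et al. (2026).

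Inequality (4) suggests ridge-type shrinkage with the squared GMD values replaced by the $c_k$. Let $\mathcal E(\rho)=\{\boldsymbol\beta:\|\boldsymbol\beta\|^2_{\mathbf Q^{-1}}\le\rho\sigma^2\}$ be the ellipsoid associated with the KPR penalty.

**Proposition 2.2.** *Assume (M1), (M2) and $\boldsymbol\beta^*\in\mathcal E(\rho)$. With $w_k=\rho c_k/(p+\rho c_k)$,*

$$
\sigma^{-2}\,\mathbb E\|\boldsymbol\beta^w-\boldsymbol\beta^*\|_{\mathbf Q^{-1}}^2\le r_{n,p}(\rho):=\sum_{k=1}^p\frac{\rho}{p+\rho c_k}.
$$

*If $\rho$ is fixed and $K/p\to\nu\in[0,1]$, then $r_{n,p}(\rho)$ converges to*

$$
r(\rho,\nu)=\rho(1-\nu)+\sqrt\rho\,\big\{\arctan\sqrt\rho-\arctan\big((1-\nu)\sqrt\rho\big)\big\}.
$$

The loss is the excess prediction error at an independent row with covariance $\mathbf Q^{-1}$. Constants that depend only on rank have a precedent in minimax covariance estimation: James and Stein (1961) attach them to Cholesky factors, and Dey and Srinivasan (1985) to ordered eigenvalues.

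## 3. The Rank-Weighted GMD Inference

We now test $H_{0,j}:\beta_j^*=0$. Section 3.1 gives an asymptotic procedure and its power. Section 3.2 shows how to retain the benefit of a correct $\mathbf H$. Section 3.3 gives a finite-sample test.

### 3.1. The Procedure

Like Assumption (A2) of Wang et al., our next condition concerns sparsity in the eigenbasis of $\mathbf Q$.

- **(M3)** $\boldsymbol\theta^*=\boldsymbol\theta_0+\boldsymbol\theta_1$, where $\|\boldsymbol\theta_0\|_0\le s$, $s\ge1$ and $s\log p=o(\sqrt K)$. In addition, either (a) $\boldsymbol\theta_1=\mathbf 0$ and $\boldsymbol\epsilon\neq\mathbf 0$ almost surely, or (b) (M2) holds and $\|\boldsymbol\theta_1\|=O(\sigma/\sqrt n)$.

Call $\mathbf W$ *regular* if it is a function of $(\mathbf U,\mathbf S)$ with $\operatorname{tr}\mathbf W=p$ and $0\le w_k\le5p/K$. Our main choice is

$$
\mathbf W_*=\mathbf C/n_*,\qquad \mathbf C=\operatorname{diag}(c_1,\dots,c_K).
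$$

The numbers $(p-k)(p-k-1)$ are nonincreasing for $k\le p$, so $n_*\ge K(p-2)/(3p)$. The largest entry of $\mathbf W_*$ is therefore at most $3p/K$, and $\mathbf W_*$ is regular.

**Bias-correction procedure.**

- **(R1)** With $\lambda=6\max_kw_k\sqrt{\log p/p}$, find a minimizer $\boldsymbol\theta^{init}$ of $\|\mathbf W(\widehat{\boldsymbol\gamma}-\mathbf O^\top\boldsymbol\theta)\|+\lambda\|\boldsymbol\theta\|_1$. Set $\boldsymbol\beta^{init}=\mathbf D\boldsymbol\Delta^{1/2}\boldsymbol\theta^{init}$.
- **(R2)** Set $\widehat{\boldsymbol\beta}=\boldsymbol\beta^{init}+\mathbf Q\mathbf V\mathbf W(\widehat{\boldsymbol\gamma}-\mathbf V^\top\boldsymbol\beta^{init})$.
- **(R3)** Set $\widehat\tau=p^{-1/2}\|\mathbf W(\widehat{\boldsymbol\gamma}-\mathbf V^\top\boldsymbol\beta^{init})\|$, and reject $H_{0,j}$ if $|\widehat\beta_j|>z_\alpha q_{jj}^{1/2}\widehat\tau$.

Step (R1) is a square-root lasso (Belloni, Chernozhukov and Wang, 2011), and (R2) is the GMDI correction with $h_j=1$. Neither $\sigma$ nor $s$ is an input.

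**Theorem 3.1.** *Under (M1) and (M3), for any regular $\mathbf W$,*

$$
\frac{\widehat\beta_j-\beta_j^*}{q_{jj}^{1/2}\,\widehat\tau}\ \xrightarrow{d}\ N(0,1).
$$

In case (a) of (M3), the noise may have any dependence and need not have moments. The power guarantee requires (M2).

**Theorem 3.2.** *Assume (M1)–(M3) and take $\mathbf W=\mathbf W_*$. Then $\widehat\tau^2\le\{1+o_P(1)\}\sigma^2/n_*$. If $\beta_j^*=h\sigma(q_{jj}/n_*)^{1/2}$ with $h$ fixed, the lower limit of the power is at least $\mathcal P_\alpha(h)$.*

*Remark.* For equal weights $p/k$ on the top $k\le p-2$ components, as in GMDR with a fixed truncation, the worst-case value of $\mathbb E\|\mathbf W\boldsymbol\xi\|^2/p$ is $\sigma^2p/\{k(p-k-1)\}$. For $n\ge p$, the best such truncation thus corresponds to fewer than $p/4$ samples, against $(p-2)/3$ for $\mathbf W_*$.

### 3.2. Using a Possibly Informative Row Structure

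Let $\mathbf W_H=p\mathbf S^2/\operatorname{tr}\mathbf S^2$ when its entries are at most $5p/K$, and $\mathbf W_H=\mathbf W_*$ otherwise. Run (R1)–(R3) with both matrices, obtaining $\widehat\tau_H$ and $\widehat\tau_*$. Fix $\eta\in(0,1)$ and draw an independent $\upsilon$ uniformly from $(1-\eta,1)$. Report the result for $\mathbf W_H$ if $\widehat\tau_H\le\upsilon\widehat\tau_*$, and the result for $\mathbf W_*$ otherwise.

**Proposition 3.3.** *Under (M1) and (M3), the conclusion of Theorem 3.1 holds for the reported pair $(\widehat\beta_j,\widehat\tau)$, and $\widehat\tau\le\widehat\tau_*$. Suppose also that (M2) holds and $\mathbf H^{1/2}\mathbf R\mathbf H^{1/2}-\mathbf I_n\to\mathbf 0$ in spectral norm, after rescaling $\mathbf H$. Then $\widehat\tau\le\{1+o_P(1)\}\sigma/\{(1-\eta)\sqrt n\}$.*

The last condition is (A1). A correct row structure therefore restores nearly all $n$ samples, and an incorrect one leaves the guarantee of $n_*$ intact.

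### 3.3. Finite-Sample Inference with Data-Driven Weights

The theory of GMDI requires fixed weights, although in practice they are chosen using $\mathbf y$. Under (M1), a rotation argument removes this restriction. Arguments of this type go back to Läuter, Glimm and Kropf (1998) and Langsrud (2005).

**Proposition 3.4.** *Assume only (M1), and let $\mathbf W$ be any measurable function of $(\mathbf X\mathbf Q\mathbf X^\top,\mathbf y)$. If $\beta_j^*=0$, then*

$$
\frac{(\beta_j^w)^2}{q_{jj}\|\boldsymbol\beta^w\|^2_{\mathbf Q^{-1}}}
$$

*is stochastically no larger than a $\mathrm{Beta}\{1/2,(p-2)/2\}$ variable, with $0/0=0$.*

The upper Beta tail probability is thus a valid $p$-value. This covers GMDR with components selected by variable importance and generalized cross-validation, as well as cross-validated KPR. We make no efficiency claim for this test.

## 4. On the Optimality of the Rank Weights

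Assume (M1) and (M2), and first take $\sigma=1$. If $\mathbf R$ is drawn from a prior $\Pi$ and integrated out, the score for $\boldsymbol\theta$ and the Fisher information per coordinate are

$$
\boldsymbol\ell=\mathbb E[\widetilde{\mathbf X}^\top\mathbf R^{-1}\boldsymbol\epsilon\mid\mathbf X,\boldsymbol\epsilon],\qquad \mathcal I(\Pi)=p^{-1}\mathbb E\|\boldsymbol\ell\|^2 .
$$

When $\mathbf R$ is known, $\mathcal I=n$.

**Theorem 4.1.** *Assume (M1) and (M2) with $\sigma=1$.*

1. *Every prior satisfies $\mathbb E\|\boldsymbol\ell-\mathbf O\mathbf C\boldsymbol\xi\|^2\le p\{\mathcal I(\Pi)-n_*\}$. In particular, $\mathcal I(\Pi)\ge n_*$.*
2. *If $n\le p+1$ and $\kappa>1$, some prior on matrices with eigenvalues in $[1,\kappa]$ has $\mathcal I(\Pi)<n_*+1+8\pi^2n/(\log\kappa)^2$.*
3. *For every $n$, some prior has $\mathcal I(\Pi)<n_*+1$.*

Under a nearly least favorable prior, part 1 says that the rank-weighted statistic is nearly the score. This yields the two lower bounds below.

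In both, $\mathcal R$ is the set of all positive definite matrices. If $n\le p+1$, it may instead be the set with condition number at most $\kappa_p$, for any $\kappa_p\to\infty$. The competing procedures may know $\sigma$.

**Theorem 4.2.** *Assume (M1) and (M2). If $\rho>0$ is fixed and $K/p\to\nu$, then*

$$
\inf_{\check{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta^*\in\mathcal E(\rho),\ \mathbf R\in\mathcal R}\ \sigma^{-2}\,\mathbb E\|\check{\boldsymbol\beta}-\boldsymbol\beta^*\|^2_{\mathbf Q^{-1}}\ \longrightarrow\ r(\rho,\nu),
$$

*where the infimum is over all estimators. The estimator of Proposition 2.2 attains this limit for every $\mathbf H$.*

For $n=p$ and $\rho=1$, the limit is $\pi/4\approx0.785$. With $\mathbf R$ known it is $(\sqrt5-1)/2\approx0.618$ (Dicker, 2016). With $\mathbf R$ unrestricted it stays at $\pi/4$ however many samples are added.

**Theorem 4.3.** *Assume (M1) and (M2). Let $\boldsymbol\beta^{(0)}$ have $j$-th entry zero, and put $\boldsymbol\beta^{(h)}=\boldsymbol\beta^{(0)}+h\sigma(q_{jj}n_*)^{-1/2}\mathbf Q\mathbf e_j$. If tests $\varphi$ satisfy $\limsup\sup_{\mathbf R\in\mathcal R}\mathbb E_{\boldsymbol\beta^{(0)},\mathbf R}\,\varphi\le\alpha$, then for each fixed $h$,*

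$$
\limsup\ \inf_{\mathbf R\in\mathcal R}\ \min_{\pm}\ \mathbb E_{\boldsymbol\beta^{(\pm h)},\mathbf R}\,\varphi\le\mathcal P_\alpha(h).
$$

*If $\mathbf D^\top\boldsymbol\beta^{(0)}$ is $s$-sparse with $s\ge1$ and $s\log p=o(\sqrt K)$, the test of Theorem 3.2, applied to the first $K$ rows, attains this bound.*

The direction $\mathbf Q\mathbf e_j$ is the usual least favorable direction for $\beta_j$. When $\mathbf Q=\mathbf I_p$, it changes only the tested coefficient.

## 5. Discussion

In the matrix normal model with matched noise, a correct row structure is worth $n-n_*$ samples in the worst case. This is a negligible fraction of the data when $n\ll p$, about two thirds when $n=p$, and almost everything when $n\gg p$.

Our results exchange an assumption on the rows for one on the columns. Wang et al. condition on $\mathbf X$, whereas we average over a Gaussian design whose column covariance is exactly $\mathbf Q^{-1}$. We have not treated an estimated $\mathbf Q$, and we report no numerical experiments.

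The least favorable row covariances are ill-conditioned. The bound in Theorem 4.1(2) approaches $n_*$ slowly in $\kappa$, and the minimax constants for a fixed moderate $\kappa$ remain open. So does adaptation to an unknown $\rho$.

## Supplement: Proofs

### S1. Proofs of Theorem 2.1 and Proposition 2.2

Take $\sigma=1$, and let $\mathbf x=\mathbf H^{1/2}\boldsymbol\epsilon$. Put

$$
\mathbf G_0=\mathbf H^{1/2}\widetilde{\mathbf X}\widetilde{\mathbf X}^\top\mathbf H^{1/2},\qquad \mathbf G_1=\mathbf G_0+\mathbf x\mathbf x^\top .
$$

Their eigenvalues $\lambda_i$ and $\mu_i$ interlace: $\mu_1\ge\lambda_1\ge\mu_2\ge\cdots$. The nonzero eigenvalues of each are almost surely simple.

Let $h_i$ be the squared last coordinate of the $i$-th right singular vector of $\mathbf H^{1/2}[\widetilde{\mathbf X},\boldsymbol\epsilon]$. This matrix has i.i.d. centered Gaussian columns. Hence $(h_i)_{i\le K}$ has the law of $(g_i^2/\|\mathbf g\|^2)_{i\le K}$, and we choose $\mathbf g$ so that they are equal.

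The matrix determinant lemma gives

$$
\prod_l\frac{z-\mu_l}{z-\lambda_l}=1-\mathbf x^\top(z\mathbf I-\mathbf G_0)^{-1}\mathbf x,\qquad
\prod_l\frac{z-\lambda_l}{z-\mu_l}=1+\mathbf x^\top(z\mathbf I-\mathbf G_1)^{-1}\mathbf x .
$$

Taking residues, for $i\le K$,

$$
\xi_i^2=\frac{\mu_i-\lambda_i}{\lambda_i}\prod_{l\ne i}\frac{\lambda_i-\mu_l}{\lambda_i-\lambda_l},\qquad
h_i=\frac{\mu_i-\lambda_i}{\mu_i}\prod_{l\ne i}\frac{\mu_i-\lambda_l}{\mu_i-\mu_l}.
$$

By interlacing, all factors are nonnegative. Those with $l>i$ are at most one in the first product and at least one in the second.

Fix $k\le K$. For $i\le k$, let $A_i$ and $B_i$ be these two expressions with the factors $l>k$ deleted. Then $\xi_i^2\le A_i$ and $h_i\ge B_i$. Partial fractions give

$$
\prod_{l\le k}\frac{z-\mu_l}{z-\lambda_l}=1-\sum_{i\le k}\frac{\lambda_iA_i}{z-\lambda_i},\qquad
\prod_{l\le k}\frac{z-\lambda_l}{z-\mu_l}=1+\sum_{i\le k}\frac{\mu_iB_i}{z-\mu_i}.
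$$

Setting $z=0$ yields

$$
1+\sum_{i\le k}\xi_i^2\le1+\sum_{i\le k}A_i=\prod_{l\le k}\frac{\mu_l}{\lambda_l}=\frac1{1-\sum_{i\le k}B_i}\le\frac1{1-\sum_{i\le k}h_i}=1+F_k .
$$

This proves (3). Summation by parts, with $w_{K+1}=0$, gives

$$
\|\mathbf W\boldsymbol\xi\|^2\le\sum_{k\le K}(w_k^2-w_{k+1}^2)F_k. \tag{5}
$$

For $k\le\min(K,p-2)$ we have $\mathbb EF_k=k/(p-k-1)$, so $\mathbb EF_k-\mathbb EF_{k-1}=1/c_k$. This proves (4).

For Proposition 2.2, put $w_k=0$ for $k>K$. Since $\mathbb E[\boldsymbol\xi\mid\mathbf X]=\mathbf 0$ and $\mathbf O$ is uniform, the risk equals

$$
\frac{\|\boldsymbol\theta^*\|^2}{p}\sum_{k\le p}(1-w_k)^2+\mathbb E\|\mathbf W\boldsymbol\xi\|^2 .
$$

By (4), this is at most $\sum_k(\rho p+\rho^2c_k)/(p+\rho c_k)^2=r_{n,p}(\rho)$. The Riemann sum converges to $\rho(1-\nu)+\int_{1-\nu}^1\rho(1+\rho u^2)^{-1}du=r(\rho,\nu)$. ∎

We will also need a concentration form of (4).

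**Lemma S1.** *Under (M1) and (M2), $\|\mathbf C\boldsymbol\xi\|^2/(\sigma^2pn_*)\le Y$, where the law of $Y$ depends only on $(n,p)$, $\mathbb EY=1$, and $\mathbb E|Y-1|\to0$.*

*Proof.* By (5) we may take $Y=\sum_km_kF_k/\mathbb EF_k$, summed over $k\le\min(K,p-2)$. Here the numbers $m_k=(c_k^2-c_{k+1}^2)\mathbb EF_k/(pn_*)$ are nonnegative and sum to one.

The quantity $\mathbb E|F_k/\mathbb EF_k-1|$ is at most 2. It tends to zero as $\min(k,p-k)\to\infty$, by the law of large numbers and Scheffé's lemma. It therefore suffices to show that indices with bounded $\min(k,p-k)$ have vanishing mass. Direct calculation gives

$$
m_k=\frac{4k(p-k-1)^2}{(p-1)^2pn_*}\le\frac4{n_*}\quad(k<K),\qquad m_K=\frac{K(p-K)^2(p-K-1)}{(p-1)^2pn_*}\quad(K\le p-2).
$$

The first bound tends to zero, and $m_K\to0$ when $p-K$ is bounded. Since $K\to\infty$, this completes the proof. ∎

### S2. Proof of Theorem 3.1

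Put $b=p/K$ and $\tau=\|\mathbf W\boldsymbol\xi\|/\sqrt p$. The left singular directions of $\mathbf H^{1/2}\widetilde{\mathbf X}$ have absolutely continuous laws and are independent of $\boldsymbol\epsilon\ne\mathbf 0$. Hence $\tau>0$ almost surely.

*Step 1: $\|\boldsymbol\theta_1\|=O_P(\tau)$.* Only case (b) needs proof. Let $\mathbf B=\mathbf O\mathbf W\mathbf S^{-1}\mathbf U^\top\mathbf H$. Then

$$
p=\operatorname{tr}(\mathbf B\widetilde{\mathbf X})\le\|\mathbf B\mathbf R^{1/2}\|_F\|\mathbf Z\|_F ,
$$

so $\mathbb E[\tau^2\mid\mathbf X]\ge\sigma^2p/\|\mathbf Z\|_F^2=\{1+o_P(1)\}\sigma^2/n$.

A nonnegative quadratic form in centered Gaussians with mean one has Laplace transform at most $(1+2u)^{-1/2}$. Taking $u=1/(2x)$ shows that it is below $x$ with probability at most $\sqrt{ex}$. Applying this given $\mathbf X$ yields $\sigma/\sqrt n=O_P(\tau)$.

*Step 2: three properties of $\mathbf O$.* Condition on $(\mathbf U,\mathbf S,\boldsymbol\epsilon)$, and put $\mathbf A=\mathbf W\mathbf O^\top$. Below, $C_1,C_2,C_3$ are absolute constants.

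For a fixed unit vector $\mathbf u$, the variable $\mathbf u^\top\mathbf O\mathbf W\mathbf O^\top\mathbf u$ has the law of $\sum_kw_kg_k^2/\sum_{k\le p}g_k^2$. The numbers $w_k/p$ sum to one and are at most $5/K$. Bernstein's inequality and polarization therefore give, for fixed unit vectors $\mathbf u,\mathbf v$,

$$
|\mathbf u^\top(\mathbf O\mathbf W\mathbf O^\top-\mathbf I)\mathbf v|\le C_1\sqrt{\log p/K}\quad\text{with probability }1-O(p^{-2}). \tag{6}
$$

Next, $\mathbf O\mathbf W^2\boldsymbol\xi$ has a uniform direction. A coordinate of a uniform unit vector exceeds $x$ in absolute value with probability at most $2e^{-px^2/2}$. Thus, with probability at least $1-2/p$,

$$
\|\mathbf A^\top\mathbf W\boldsymbol\xi\|_\infty\le\lambda\|\mathbf W\boldsymbol\xi\|/3. \tag{7}
$$

Finally, the set $J=\{k:w_k\ge b/2\}$ has $m\ge K/10$ elements. The matrix $\mathbf O_J^\top$ has the law of $(\mathbf Z_0\mathbf Z_0^\top)^{-1/2}\mathbf Z_0$, where $\mathbf Z_0$ is an $m\times p$ standard Gaussian matrix. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, except with probability exponentially small in $m$,

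$$
\|\mathbf Z_0\boldsymbol\delta\|/\sqrt m\ge\|\boldsymbol\delta\|/4-9\sqrt{\log p/m}\,\|\boldsymbol\delta\|_1\quad\text{for all }\boldsymbol\delta .
$$

The spectral norm of $\mathbf Z_0$ is at most $3\sqrt p$ with probability tending to one. Hence, with probability tending to one,

$$
\|\mathbf A\boldsymbol\delta\|\ge\sqrt b\,\|\boldsymbol\delta\|/C_2\quad\text{whenever }\|\boldsymbol\delta\|_1\le4\sqrt s\|\boldsymbol\delta\|. \tag{8}
$$

*Step 3: the initial estimator.* Write $\mathbf W\widehat{\boldsymbol\gamma}=\mathbf A\boldsymbol\theta_0+\mathbf f$, with $\mathbf f=\mathbf W\boldsymbol\xi+\mathbf A\boldsymbol\theta_1$.

Since $\operatorname{tr}\mathbf W^2\le5bp$, Step 1 gives $\|\mathbf A\boldsymbol\theta_1\|=O_P(\sqrt b\,\tau)$. Thus $\|\mathbf f\|=\{1+o_P(1)\}\sqrt p\,\tau$. By (6), the largest column norm of $\mathbf A$ is $O_P(\sqrt b)$, so $\|\mathbf A^\top\mathbf A\boldsymbol\theta_1\|_\infty=O_P(b\tau)=o_P(\lambda\|\mathbf f\|)$. With (7), this gives $\|\mathbf A^\top\mathbf f\|_\infty\le\lambda\|\mathbf f\|/2$ with probability tending to one. We work on this event and on (8).

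Let $\boldsymbol\delta=\boldsymbol\theta^{init}-\boldsymbol\theta_0$, and let $T$ be the support of $\boldsymbol\theta_0$. Convexity and optimality give

$$
-\tfrac\lambda2\|\boldsymbol\delta\|_1\le\|\mathbf f-\mathbf A\boldsymbol\delta\|-\|\mathbf f\|\le\lambda(\|\boldsymbol\delta_T\|_1-\|\boldsymbol\delta_{T^c}\|_1).
$$

Hence $\|\boldsymbol\delta\|_1\le4\sqrt s\|\boldsymbol\delta\|$. By (8), $\lambda\|\boldsymbol\delta\|_1\le\varrho\|\mathbf A\boldsymbol\delta\|$, where $\varrho=C_3\sqrt{s\log p/K}\to0$. Moreover,

$$
\|\mathbf A\boldsymbol\delta\|^2=\|\mathbf f-\mathbf A\boldsymbol\delta\|^2-\|\mathbf f\|^2+2\mathbf f^\top\mathbf A\boldsymbol\delta\le3\lambda\|\boldsymbol\delta\|_1\|\mathbf f\|+\lambda^2\|\boldsymbol\delta\|_1^2 .
$$

So $\|\mathbf A\boldsymbol\delta\|\le4\varrho\|\mathbf f\|$ once $\varrho\le1/2$. It follows that

$$
\widehat\tau/\tau\to_P1,\qquad \|\boldsymbol\delta\|_1=O_P(\tau s\sqrt{\log p}). \tag{9}
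$$

*Step 4: conclusion.* By (2),

$$
q_{jj}^{-1/2}(\widehat\beta_j-\beta_j^*)=\mathbf a^\top\mathbf O\mathbf W\boldsymbol\xi+\mathbf a^\top(\mathbf O\mathbf W\mathbf O^\top-\mathbf I)(\boldsymbol\theta_1-\boldsymbol\delta).
$$

Apply (6) with $\mathbf u=\mathbf a$, taking for $\mathbf v$ each coordinate vector and the direction of $\boldsymbol\theta_1$. By (9), the last term is $O_P(\tau s\log p/\sqrt K)=o_P(\tau)$.

The first term is $\tau\zeta$. Given $(\mathbf U,\mathbf S,\boldsymbol\epsilon)$, the variable $\zeta$ is distributed as $\sqrt p$ times a coordinate of a uniform unit vector in $\mathbb R^p$. The studentized statistic is therefore $\zeta+o_P(1)$, which converges to $N(0,1)$. ∎

### S3. Proofs of Theorem 3.2 and Propositions 3.3 and 3.4

*Theorem 3.2.* For $\mathbf W_*$, we have $n_*\tau^2=\|\mathbf C\boldsymbol\xi\|^2/(pn_*)$. Lemma S1 and (9) give the first claim.

The test statistic is $\zeta+hM\{1+o_P(1)\}+o_P(1)$, where $M=\sigma/(\sqrt{n_*}\tau)$ is independent of $\zeta$. Every subsequential limit law of $M$ is supported on $[1,\infty]$. The power bound follows because $\mathcal P_\alpha(h)$ increases with $|h|$. ∎

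*Proposition 3.3.* Both weight matrices are regular. Consider the rule that uses $\tau_H/\tau_*$ in place of $\widehat\tau_H/\widehat\tau_*$. It differs from the stated rule only when $\upsilon$ lies between these two ratios. By (9), this has probability tending to zero. The modified rule is a function of $(\mathbf U,\mathbf S,\boldsymbol\epsilon,\upsilon)$, so the $\zeta$ that it selects has the law found in Step 4. This proves asymptotic normality.

By construction, $\widehat\tau\le\min\{\widehat\tau_*,\widehat\tau_H/(1-\eta)\}$. Under the additional assumptions, $\operatorname{tr}\mathbf S^2=\{1+o_P(1)\}np$, and the largest entry of $\mathbf S^2$ is at most $\{4+o_P(1)\}\max(n,p)$. So $\mathbf W_H=p\mathbf S^2/\operatorname{tr}\mathbf S^2$ with probability tending to one. On that event,

$$
\tau_H^2=p\|\widetilde{\mathbf X}^\top\mathbf H\boldsymbol\epsilon\|^2/(\operatorname{tr}\mathbf S^2)^2 .
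$$

Given $\boldsymbol\epsilon$, the vector $\widetilde{\mathbf X}^\top\mathbf H\boldsymbol\epsilon$ has i.i.d. normal entries with variance $\|\mathbf R^{1/2}\mathbf H\boldsymbol\epsilon\|^2=\{1+o_P(1)\}n\sigma^2$. Hence $\tau_H^2=\{1+o_P(1)\}\sigma^2/n$. ∎

*Proposition 3.4.* We have $\boldsymbol\theta^w=\widetilde{\mathbf X}^\top\mathbf v$, where $\mathbf v=\mathbf H\mathbf U\mathbf S^{-1}\mathbf W\widehat{\boldsymbol\gamma}$ is a function of $(\widetilde{\mathbf X}\widetilde{\mathbf X}^\top,\mathbf y)$.

Under the null, some hyperplane $\mathcal L$ contains $\mathbf a$ and is orthogonal to $\boldsymbol\theta^*$. For any orthogonal $\mathbf G$ fixing $\mathcal L^\perp$ pointwise, $(\widetilde{\mathbf X}\mathbf G,\mathbf y)$ has the law of $(\widetilde{\mathbf X},\mathbf y)$. So the projection $\mathbf P\boldsymbol\theta^w$ onto $\mathcal L$ is spherically symmetric in dimension $p-1$.

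When this projection is nonzero, the statistic is at most $(\mathbf a^\top\mathbf P\boldsymbol\theta^w)^2/\|\mathbf P\boldsymbol\theta^w\|^2$, which has the stated Beta law. Otherwise the statistic is zero. ∎

### S4. Proof of Theorem 4.1

*Part 1.* We have $\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid\mathbf R,\mathbf X]=\mathbf R$ and $\mathbf S^{-1}\mathbf U^\top\mathbf H\widetilde{\mathbf X}=\mathbf O^\top$. The tower property gives

$$
\mathbb E[\boldsymbol\ell^\top\mathbf O\mathbf C\boldsymbol\xi]=\mathbb E\operatorname{tr}(\mathbf O\mathbf C\mathbf S^{-1}\mathbf U^\top\mathbf H\boldsymbol\epsilon\boldsymbol\epsilon^\top\mathbf R^{-1}\widetilde{\mathbf X})=\operatorname{tr}\mathbf C=pn_*. \tag{10}
$$

By (4), $\mathbb E\|\mathbf C\boldsymbol\xi\|^2\le pn_*$. Expanding the square proves the claim.

*Part 2.* Put $d=p+1$, $\mathbf M=[\widetilde{\mathbf X},\boldsymbol\epsilon]$ and $\boldsymbol\Omega=\mathbb E[\mathbf R^{-1}\mid\mathbf M]$. We bound the information about the columns by the information in the prior, and then choose the prior.

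*Step 1: from columns to rows.* Since $\boldsymbol\Omega$ depends only on $\mathbf M\mathbf M^\top$, the law of $\mathbf B=\mathbf M^\top\boldsymbol\Omega\mathbf M$ is invariant under orthogonal conjugation. Its traceless part is therefore isotropic in the space of traceless symmetric matrices, which has dimension $(d-1)(d+2)/2$. The entries of $\boldsymbol\ell$ are off-diagonal entries of $\mathbf B$, so

$$
\mathcal I(\Pi)=\frac{\mathbb E\operatorname{tr}\mathbf B^2-\mathbb E(\operatorname{tr}\mathbf B)^2/d}{p(p+3)}.
$$

Let $\mathbf N=\boldsymbol\Omega\mathbf M\mathbf M^\top-d\mathbf I_n$. From $\mathbb E\operatorname{tr}\mathbf B=nd$ we get $\mathbb E(\operatorname{tr}\mathbf B)^2\ge n^2d^2$ and $\mathbb E\operatorname{tr}\mathbf B^2=nd^2+\mathbb E\operatorname{tr}\mathbf N^2$. Since $\operatorname{tr}\mathbf N^2\le\|\mathbf N\|_F^2$,

$$
\mathcal I(\Pi)\le\frac{nd(d-n)+\mathbb E\|\mathbf N\|_F^2}{p(p+3)}. \tag{11}
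$$

*Step 2: the prior.* The measure $\mu(d\mathbf R)=|\mathbf R|^{-(n+1)/2}d\mathbf R$ is invariant under $\mathbf R\mapsto\mathbf G\mathbf R\mathbf G^\top$ for invertible $\mathbf G$. Under $\mu$, the log-eigenvalues $t_1>\dots>t_n$ have density proportional to

$$
J(\mathbf t)=\prod_{i<k}\sinh\{(t_i-t_k)/2\}.
$$

Let $L=\log\kappa$. On the chamber $L>t_1>\dots>t_n>0$, define

$$
\chi(\mathbf t)=\det\big[\sqrt{2/L}\,\sin(k\pi t_i/L)\big]_{i,k\le n}.
$$

This function is nonzero inside the chamber and zero on its boundary. Orthogonality of the sines gives $\int\chi^2=1$ and $\int\|\nabla\chi\|^2=\sum_{k\le n}(k\pi/L)^2$.

Let $\Pi=\psi\,\mu$, with $\psi\propto\chi^2/J$ on the chamber and $\psi=0$ elsewhere. Under $\Pi$, the vector $\mathbf t$ has density $\chi^2$. Since $\chi$ is analytic and antisymmetric, $\chi/J$ is smooth. Thus $\psi$ is a compactly supported Lipschitz function of $\mathbf R$.

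*Step 3: from the data to the prior.* Let $f_{\mathbf R}$ be the density of $\mathbf M$ given $\mathbf R$. For any $n\times n$ matrix $\mathbf A$, invariance of $\mu$ gives

$$
\int f_{e^{u\mathbf A}\mathbf Re^{u\mathbf A^\top}}(\mathbf M)\,\psi(\mathbf R)\,\mu(d\mathbf R)=\int f_{\mathbf R}(\mathbf M)\,\psi(e^{-u\mathbf A}\mathbf Re^{-u\mathbf A^\top})\,\mu(d\mathbf R).
$$

Differentiate at $u=0$, which is justified by dominated convergence. On the left, the derivative of $\log f$ is $\operatorname{tr}\{\mathbf A^\top(\mathbf R^{-1}\mathbf M\mathbf M^\top-d\mathbf I)\}$. On the right, the derivative of $t_i$ is $-2\mathbf r_i^\top\mathbf A\mathbf r_i$, where $\mathbf r_i$ is the $i$-th unit eigenvector of $\mathbf R$. Since $\mathbf A$ is arbitrary,

$$
\mathbf N=\mathbb E\Big[-2\sum_i(\partial_i\log\psi)\,\mathbf r_i\mathbf r_i^\top\ \Big|\ \mathbf M\Big].
$$

Put $\omega=\frac12\log J$. Jensen's inequality and integration by parts give

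$$
\mathbb E\|\mathbf N\|_F^2\le16\int\|\nabla\chi-\chi\nabla\omega\|^2=16\int\|\nabla\chi\|^2+16\int\chi^2\Big(\|\nabla\omega\|^2+\sum_i\partial_i^2\omega\Big).
$$

There is no boundary term, because $\chi^2\nabla\omega$ is smooth on the closed chamber and vanishes on its boundary.

*Step 4: evaluation.* This is the classical computation for the radial Laplacian; see Olshanetsky and Perelomov (1983). Write $x_{ik}=\coth\{(t_i-t_k)/2\}$ and $\Lambda=\sum_{i\ne k}(x_{ik}^2-1)\ge0$. Then $\partial_i\omega=\frac14\sum_{k\ne i}x_{ik}$.

For distinct indices, $x_{ik}x_{il}+x_{ki}x_{kl}+x_{li}x_{lk}=1$. Therefore

$$
16\|\nabla\omega\|^2=n(n-1)+\Lambda+2\binom n3=\frac{n(n^2-1)}3+\Lambda,\qquad 16\sum_i\partial_i^2\omega=-2\Lambda .
$$

Substituting into (11),

$$
\mathcal I(\Pi)\le n^\dagger+\frac{8\pi^2n(n+1)(2n+1)}{3p(p+3)L^2}, \tag{12}
$$

where

$$
n^\dagger=\frac{nd(d-n)+n(n^2-1)/3}{p(p+3)}=\sum_{k\le n}\frac{(p+1-k)(p+2-k)}{p(p+3)} .
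$$

For $n\le p+1$, the last term of (12) is at most $8\pi^2n/L^2$.

For $0\le m\le p-1$ we have $(m+1)(m+2)/(p+3)\ge m(m-1)/(p-1)$. So $n^\dagger-n_*$ is nondecreasing in $n\le p$, and it is unchanged at $n=p+1$. Its value at $n=p$ is $(2p+8)/(3p+9)<1$. This proves part 2.

*Part 3.* For $n\le d$, take $L$ large in (12).

For $n>d$, we make the additional rows nearly redundant, in the spirit of Franks et al. (2021). Draw the first $d$ rows $\mathbf M_1$ with a row covariance $\mathbf R_1$ from a prior whose information is below $n_*+1$. Generate the remaining rows as $\mathbf M_2=u\mathbf G\mathbf M_1+\mathbf Z_2$, with $\mathbf G$ and $\mathbf Z_2$ independent standard Gaussian matrices.

Given $(\mathbf R_1,\mathbf G)$, the columns of $\mathbf M$ are i.i.d. Gaussian with a positive definite covariance $\mathbf R$, and

$$
\mathbf M^\top\mathbf R^{-1}\mathbf M=\mathbf M_1^\top\mathbf R_1^{-1}\mathbf M_1+\mathbf Z_2^\top\mathbf Z_2 .
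$$

Since $\mathbf R_1$ and $\mathbf M_2$ are independent given $\mathbf M_1$, the first term contributes the score of $\mathbf M_1$ alone.

For the second term, put $\boldsymbol\Gamma=(\mathbf I+u^2\mathbf M_1^\top\mathbf M_1)^{-1}$. For corresponding rows $\mathbf z$ of $\mathbf Z_2$ and $\mathbf m$ of $\mathbf M_2$,

$$
\mathbb E[\mathbf z\mathbf z^\top\mid\mathbf M]=\mathbf I-\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf m\mathbf m^\top\boldsymbol\Gamma,\qquad \boldsymbol\Gamma\mathbf m\mid\mathbf M_1\sim N(\mathbf 0,\boldsymbol\Gamma).
$$

The matrix $\mathbf M_1$ is almost surely invertible, so $\boldsymbol\Gamma\to\mathbf 0$ boundedly as $u\to\infty$. The contribution of the second term to $\boldsymbol\ell$ thus tends to zero in $L^2$. A large finite $u$ gives $\mathcal I(\Pi)<n_*+1$. ∎

### S5. Proofs of Theorems 4.2 and 4.3

Take $\sigma=1$. By Theorem 4.1, there are priors $\Pi$ on $\mathcal R$ with $\mathcal I=\mathcal I(\Pi)=\{1+o(1)\}n_*$.

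*Theorem 4.2.* The upper bound is Proposition 2.2. For the lower bound we use a van Trees argument (Gill and Levit, 1995). By projection, assume $\|\check{\boldsymbol\theta}\|^2\le\rho$.

Fix $0<\rho'<\rho$. Draw $\mathbf R\sim\Pi$ and, independently, $\boldsymbol\theta\sim N(\mathbf 0,\rho'\mathbf I/p)$. Let

$$
\mathbf A=\{\mathbf O\mathbf C\mathbf O^\top+(p/\rho')\mathbf I\}^{-1}.
$$

Its trace is $r':=r_{n,p}(\rho')$, and its spectral norm is at most $\rho'/p$.

Given $(\mathbf R,\mathbf X)$, the gradient in $\boldsymbol\theta$ of the joint log-density of $(\boldsymbol\theta,\mathbf y)$ is $\widetilde{\mathbf X}^\top\mathbf R^{-1}\boldsymbol\epsilon-p\boldsymbol\theta/\rho'$. Integrating by parts in $\boldsymbol\theta$, and then conditioning on $(\mathbf X,\boldsymbol\epsilon,\boldsymbol\theta)$, gives

$$
r'=\mathbb E\big[(\check{\boldsymbol\theta}-\boldsymbol\theta)^\top\mathbf A(\boldsymbol\ell-p\boldsymbol\theta/\rho')\big].
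$$

By (4), applied to the weights $c_k/(c_k+p/\rho')$,

$$
\mathbb E\|\mathbf A(\mathbf O\mathbf C\boldsymbol\xi-p\boldsymbol\theta/\rho')\|^2\le\sum_{k\le p}\frac{c_k+p/\rho'}{(c_k+p/\rho')^2}=r'.
$$

By Theorem 4.1(1), $\mathbb E\|\mathbf A(\boldsymbol\ell-\mathbf O\mathbf C\boldsymbol\xi)\|^2\le\rho'^2(\mathcal I-n_*)/p\to0$. The Cauchy–Schwarz inequality now gives $\mathbb E\|\check{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge r'-o(1)$, uniformly over estimators.

The event $\|\boldsymbol\theta\|^2>\rho$ contributes at most $4\mathbb E[\|\boldsymbol\theta\|^2\mathbb 1(\|\boldsymbol\theta\|^2>\rho)]\to0$ to this Bayes risk. The lower limit of the minimax risk is thus at least $r(\rho',\nu)$. Let $\rho'\uparrow\rho$. ∎

*Theorem 4.3.* Let $\mathbb E_u$ denote expectation with $\boldsymbol\beta^*=\boldsymbol\beta^{(u)}$ and $\mathbf R\sim\Pi$. Note that $\boldsymbol\theta^{(u)}=\boldsymbol\theta^{(0)}+u\mathbf a/\sqrt{n_*}$. Define

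$$
T=n_*^{-1/2}\mathbf a^\top\mathbf O\mathbf C(\widehat{\boldsymbol\gamma}-\mathbf O^\top\boldsymbol\theta^{(0)}).
$$

Under $\mathbb E_u$, we have $T=T_0+uB$, where $T_0=n_*^{-1/2}\mathbf a^\top\mathbf O\mathbf C\boldsymbol\xi$ and $B=\mathbf a^\top\mathbf O\mathbf W_*\mathbf O^\top\mathbf a$. The joint law of $(T_0,B,\boldsymbol\ell)$ does not depend on $u$. We need three facts.

- $B\to1$ in $L^1$. It is nonnegative with mean one, and it converges in probability by the representation preceding (6).
- $T_0\to N(0,1)$ in law. By (10) and Cauchy–Schwarz, $\mathbb E\|\mathbf C\boldsymbol\xi\|^2/(pn_*)\ge n_*/\mathcal I\to1$. With Lemma S1, this gives $\|\mathbf C\boldsymbol\xi\|^2/(pn_*)\to1$ in $L^1$. The direction of $\mathbf O\mathbf C\boldsymbol\xi$ is uniform.
- $\mathbb E(n_*^{-1/2}\mathbf a^\top\boldsymbol\ell-T_0)^2\le(\mathcal I-n_*)/n_*\to0$. This follows from Theorem 4.1(1), because $\boldsymbol\ell-\mathbf O\mathbf C\boldsymbol\xi$ is spherically symmetric.

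Fix $c>0$ and set

$$
G_u=\varphi\,\mathbb 1(|T|\le c)\exp\{(h-u)T-(h^2-u^2)/2\}.
$$

These variables are uniformly bounded for $|u|\le|h|$. Differentiate the Gaussian likelihood given $(\mathbf R,\mathbf X)$, and then average and condition. This gives

$$
\frac d{du}\mathbb E_uG_u=\mathbb E_u\big[G_u\,(n_*^{-1/2}\mathbf a^\top\boldsymbol\ell-T+u)\big]=o(1),
$$

uniformly in $|u|\le|h|$, by the first and third facts. Integrating from $0$ to $h$,

$$
\mathbb E_h[\varphi\,\mathbb 1(|T|\le c)]=\mathbb E_0\big[\varphi\,\mathbb 1(|T|\le c)\,e^{hT-h^2/2}\big]+o(1).
$$

The same holds for $-h$.

Put $\Lambda(t)=e^{-h^2/2}\cosh(ht)$ and $k=\Lambda(z_\alpha)$. We have $\varphi\Lambda\le k\varphi+(\Lambda-k)_+$, and $T$ is tight under $\pm h$. Letting $K\to\infty$ and then $c\to\infty$ gives, with $g\sim N(0,1)$,

$$
\limsup\tfrac12(\mathbb E_h\varphi+\mathbb E_{-h}\varphi)\le k\alpha+\mathbb E\{\Lambda(g)-k\}_+=\mathbb E[\Lambda(g)\mathbb 1(|g|>z_\alpha)]=\mathcal P_\alpha(h).
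$$

The worst-case power is at most this average.

For attainment, keeping the first $K$ rows preserves (M1), (M2) and $n_*$. The perturbation $h\mathbf a/\sqrt{n_*}$ has norm $O(K^{-1/2})$, so (M3)(b) holds for those rows. Theorems 3.1 and 3.2 then apply along every sequence of row covariances. ∎
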